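\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\nrm}[1]{\|#1\|}
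\newcommand{\fnrm}[1]{\|#1\|_F}
\DeclareMathOperator{\Prob}{Prob}

\title{A Short Proof of Convergence of Alternating Gradient Descent\\
for Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Ward and Kolda proved that alternating gradient descent, started from an
  unbalanced random point, factors a rank-$r$ matrix $\A$ to relative accuracy
  $\epsilon$ in $\mathcal{O}((\sigma_1(\A)/\sigma_r(\A))^2\log(1/\epsilon))$
  iterations when the factors are mildly overparameterized. We prove their
  theorem, for every amount of overparameterization that they allow, by one
  short induction. The residual and the two Gram matrices $\X\X\tp$ and
  $\Y\Y\tp$ obey an exact recursion from which the factors are absent. The Gram
  matrices shrink the residual, and the residual bounds the increments of the
  Gram matrices. No descent lemma, Polyak--\L{}ojasiewicz inequality, estimate
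  on the motion of the factors, or restart argument is needed. The proof also
  doubles the exponent in the rate, and shows that a single step size serves
  for all $\epsilon$.
\end{abstract}

\section{Introduction}

The subject of this paper is the factorization problem
\begin{equation}\label{eq:loss}
  \min_{\X\in\mathbb{R}^{m\times d},\ \Y\in\mathbb{R}^{n\times d}}
  f(\X,\Y)=\tfrac12\fnrm{\X\Y\tp-\A}^2 ,
\end{equation}
where $\A$ has rank $r\geq1$ and $r\le d\le n$. Alternating gradient descent
takes a gradient step in $\X$, then one in $\Y$, and repeats. Ward and Kolda
\cite{WK23} showed that it converges linearly, at a rate governed by
$\sigma_r^2(\A)/\sigma_1^2(\A)$, if $\X_0$ is a large Gaussian sketch of $\A$
and $\Y_0$ is a small Gaussian matrix. The difficulty is to show that $\X_t$
stays well conditioned while the loss goes down. They do so by bounding the
distance that the factors travel.

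We avoid that distance altogether. Write $\bR=\X\Y\tp-\A$ for the residual. A
step $\X_+=\X-\eta\bR\Y$ changes the Gram matrix of $\X$ by exactly
\[
  \X_+\X_+\tp-\X\X\tp=-\eta\,\bR\,(\X_+\Y\tp)\tp-\eta\,(\X\Y\tp)\,\bR\tp .
\]
On the right, the factors occur only through their products. Each product is
$\A$ plus a residual, so it is bounded however unbalanced the factors may be.
The total change in $\X\X\tp$ is therefore controlled by the sum of the norms of
the residuals. In turn, these norms decay geometrically for as long as
$\X\X\tp$ has changed little. An induction on these two statements gives the
theorem.

\section{Preliminaries}

We write $\nrm{\cdot}$ and $\fnrm{\cdot}$ for the spectral and Frobenius norms,
$\sigma_k(\cdot)$ for the $k$th largest singular value, and $\preceq$ for the
semidefinite order. The orthogonal projector onto the column span of $\A$ is
$\bP$. The algorithm and its starting point are those of \cite{WK23}.

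\begin{assumption}[Alternating gradient descent]\label{ass:agd}
  Given a step size $\eta>0$, the iterates satisfy
  \begin{align*}
    \X_{t+1}&=\X_t-\eta\,\bR_t\Y_t,
      &&\text{where}\quad \bR_t=\X_t\Y_t\tp-\A,\\
    \Y_{t+1}&=\Y_t-\eta\,\bS_t\tp\X_{t+1},
      &&\text{where}\quad \bS_t=\X_{t+1}\Y_t\tp-\A.
  \end{align*}
  Their scaled Gram matrices are $\bG_t=\eta\X_t\X_t\tp$ and
  $\bH_t=\eta\Y_t\Y_t\tp$.
\end{assumption}

\begin{assumption}[Initialization and parameters]\label{ass:init}
  Let $\bPhi_1,\bPhi_2\in\mathbb{R}^{n\times d}$ have independent entries,
  distributed as $\mathcal{N}(0,1/d)$ in $\bPhi_1$ and as $\mathcal{N}(0,1/n)$
  in $\bPhi_2$. For constants $C\ge3$, $0\le\nu\le1/2$, and $0\le D\le C\nu/9$,
  the starting point is
  \[
    \X_0=\frac{\A\bPhi_1}{\sqrt{\eta}\,C\sigma_1(\A)},\qquad
    \Y_0=\sqrt{\eta}\,D\sigma_1(\A)\,\bPhi_2 .
  \]
  A parameter $\tau>0$ trades the rate $\beta$ against the failure probability
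  $\delta$:
  \begin{gather*}
    \rho=\tau\Bigl(1-\frac{\sqrt{r-1}}{\sqrt d}\Bigr),\qquad
    \beta=\frac{\rho^2\sigma_r^2(\A)}{C^2\sigma_1^2(\A)},\\
    \delta=(C_1\tau)^{d-r+1}+e^{-C_2d}+e^{-r/2}+e^{-d/2}.
  \end{gather*}
  The universal constants $C_1,C_2$ come from Proposition~\ref{prop:smallest}.
\end{assumption}

\begin{remark}
  The step size cancels in $\X_0\Y_0\tp$. Hence $f_0=f(\X_0,\Y_0)$ is the same
  for all $\eta$, and it makes sense to choose $\eta$ in terms of $f_0$.
\end{remark}

\section{Main results}

We begin with the iteration complexity, which is \cite[Theorem~3.1]{WK23} with
explicit constants.

\begin{theorem}[Main result, iteration complexity]\label{thm:complexity}
  Under Assumptions~\ref{ass:agd} and~\ref{ass:init}, take
  $\eta=\beta/(9\fnrm{\A})$. With probability at least $1-\delta$, for every
  $\epsilon>0$,
  \[
    \fnrm{\A-\X_t\Y_t\tp}^2\le\epsilon
    \quad\text{whenever}\quad
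    t\ge 2C^2\,\frac{\sigma_1^2(\A)}{\sigma_r^2(\A)}\,\frac1{\rho^2}\,
    \log\frac{(1+\nu)^2\fnrm{\A}^2}{\epsilon}.
  \]
\end{theorem}

The statements for general step sizes are Theorem~\ref{thm:main} and
Corollary~\ref{cor:steps}. Three comments relate these results to those of
\cite{WK23}.

\begin{enumerate}
\item Theorem~\ref{thm:main} contains \cite[Theorem~5.1]{WK23}, with no loss in
  any constant. That theorem assumes $C\ge4$, $\nu<1/3$, and
  $\eta\le9/(4C\nu\sigma_1(\A))$. It gives
  $f(\X_t,\Y_t)\le e^{-\beta t/4}f_0$ for $t\le\beta/(8\eta^2f_0)$, with failure
  probability $\delta+2e^{-d}$. We obtain $e^{-\beta t/2}f_0$ on the same range
  of $t$, and the condition on $\eta$ is not needed.

\item The step size in \cite{WK23} depends on $\epsilon$, and the iterations
  after time $\beta/(8\eta^2f_0)$ are treated separately, with a weaker bound.
  Here one induction gives the linear rate for all $t$ once
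  $\eta\le\beta/(8\sqrt{f_0})$.

\item The factor $(1+\nu)^2$ allows for an initial error above $\fnrm{\A}^2$. It
  is present in \cite[Theorem~5.1]{WK23} and suppressed in the informal
  \cite[Theorem~3.1]{WK23}. For $\epsilon\le\fnrm{\A}^2/2$ it can be dropped
  here too, on replacing $2C^2$ by $5C^2$.
\end{enumerate}

\subsection{Our contribution and prior work}

For gradient descent on \eqref{eq:loss} with a fixed step size and a small
Gaussian start, a polynomial iteration bound was proved by Ye and Du \cite{YD21}
and improved by Jiang, Chen, and Ding \cite{JCD22}. The quadratic dependence on
$\sigma_1(\A)/\sigma_r(\A)$, for the alternating method, is due to Ward and
Kolda \cite{WK23}. Their proof is the closest to ours. It derives a bound on the
sum of squared gradient norms from a descent lemma, turns this into a bound on
the displacement of the factors, deduces bounds on their singular values, and
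then applies a Polyak--\L{}ojasiewicz inequality. A chi-square tail bound gives
a lower bound on $f_0$, and a sequence of restarts covers large $t$.

Xu, Wang, Zhao, Ward, and Tao \cite{XWZ24} treat simultaneous gradient descent
and Nesterov's method from the related start with $\Y_0=0$, and obtain linear
rates for all $t$. They follow the residual, as we do. They split its dynamics
into a linear part frozen at time zero and error terms, and control the errors
through the displacement of the factors. Josz and Ouyang \cite{JO26} use
Kurdyka--\L{}ojasiewicz exponents to show that gradient descent converges
linearly from almost every start with $\X_0$ in the column span of $\A$.

Several of our ingredients are known. The invariance of the column span and the
choice of Gaussian estimates are taken from \cite{WK23}. The product form of the
residual update appears, with error terms, in \cite{YD21}. Inductions that pair a
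decaying residual with a nearly constant Gram matrix are standard for wide
networks \cite{DZPS19,DH19}, where the Gram matrix is controlled through the
displacement of the weights. Closed equations for the Gram matrices and the
product under gradient flow go back to Fukumizu \cite{Fuk98}; see also
\cite{DAP24}. In discrete time, a recursion for the squared norms of the factors
is used in \cite{WLL26}, and deviations of the Gram matrices from their initial
values enter the analysis of matrix sensing in \cite[Appendix~B.2]{Lab26}.

Our contribution is the observation that, for the alternating method, the exact
Gram recursion and the triangle inequality already give the whole theorem of
\cite{WK23}, including its range of step sizes and its time horizon. This
replaces every step of their proof listed above. The only outside results that
we use are two standard bounds on the singular values of a Gaussian matrix
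(Appendix~\ref{app:gauss}). Both are also used in \cite{WK23}, and both are
applied only at time zero.

\section{Preliminary lemmas}

\begin{lemma}[Recursion without the factors]\label{lem:recursion}
  Under Assumptions~\ref{ass:agd} and~\ref{ass:init}, for all $t\ge0$,
  \begin{gather}
    \bS_t=\bR_t(\I-\bH_t),\qquad \bR_{t+1}=(\bP-\bG_{t+1})\bS_t,
    \label{eq:R}\\
    \bG_{t+1}-\bG_t
      =-\eta^2\bigl[\bR_t(\A+\bS_t)\tp+(\A+\bR_t)\bR_t\tp\bigr],
    \label{eq:G}\\
    \bH_{t+1}-\bH_t
      =-\eta^2\bigl[\bS_t\tp(\A+\bR_{t+1})+(\A+\bS_t)\tp\bS_t\bigr].
    \label{eq:H}
  \end{gather}
\end{lemma}

\begin{proof}
  The updates give $\bS_t-\bR_t=(\X_{t+1}-\X_t)\Y_t\tp=-\bR_t\bH_t$ and
  $\bR_{t+1}-\bS_t=\X_{t+1}(\Y_{t+1}-\Y_t)\tp=-\bG_{t+1}\bS_t$. The relation
  $\bP\X_t=\X_t$ holds at $t=0$, and it persists because it implies
  $\bP\bR_t=\bR_t$. Thus $\bP\bS_t=\bS_t$, and \eqref{eq:R} follows. For
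  \eqref{eq:G}, substitute the update into
  \[
    \X_{t+1}\X_{t+1}\tp-\X_t\X_t\tp
    =(\X_{t+1}-\X_t)\X_{t+1}\tp+\X_t(\X_{t+1}-\X_t)\tp .
  \]
  The same identity for $\Y$ gives \eqref{eq:H}.
\end{proof}

\begin{prop}[Initialization]\label{prop:init}
  Under Assumption~\ref{ass:init}, there is an event of probability at least
  $1-\delta$ on which, for every $\eta>0$,
  \begin{enumerate}
  \item $\beta\le1$ and $\nrm{\bP-\bG_0}\le1-\beta$;
  \item $\fnrm{\X_0\Y_0\tp}\le\frac12\fnrm{\A}\le\fnrm{\bR_0}
         \le(1+\nu)\fnrm{\A}$;
  \item $\nrm{\bH_0}\le\eta^2\fnrm{\bR_0}^2/\beta$.
  \end{enumerate}
\end{prop}

Appendix~\ref{app:init} contains the short verification.

\section{Proof of the main results}

\begin{theorem}\label{thm:main}
  Under Assumptions~\ref{ass:agd} and~\ref{ass:init}, the following holds on the
  event of Proposition~\ref{prop:init}, and so with probability at least
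  $1-\delta$. For every $\eta>0$,
  \begin{equation}\label{eq:rate}
    \fnrm{\A-\X_t\Y_t\tp}^2\le2e^{-\beta t/2}f_0
    \le e^{-\beta t/2}(1+\nu)^2\fnrm{\A}^2
  \end{equation}
  for $0\le t\le T:=\lfloor\beta/(8\eta^2f_0)\rfloor$. If
  $\eta\le\beta/(8\sqrt{f_0})$, then \eqref{eq:rate} holds for all $t\ge0$.
\end{theorem}

\begin{proof}
  The second inequality is in Proposition~\ref{prop:init}, and the first is an
  equality at $t=0$. Put $E=\fnrm{\bR_0}$, $\theta=\eta^2E^2=2\eta^2f_0$, and
  $q=1-\beta/4$. In both cases of the theorem, the times $t$ in question satisfy
  \begin{equation}\label{eq:range}
    \theta\min\{t,\,8/\beta\}\le\beta/4 .
  \end{equation}
  We may assume that $t=1$ is among them, so that
  $\nrm{\bH_0}\le\theta/\beta\le1/4$. Since $q^2\le e^{-\beta/2}$, it is enough
  to show, for all $t$ satisfying \eqref{eq:range}, that
  \begin{equation}\label{eq:claim}
    \fnrm{\bR_t}\le q^tE\qquad\text{and}\qquad\nrm{\bH_t}\le2 .
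  \end{equation}
  This is true at time $0$. Let $t\ge1$ satisfy \eqref{eq:range}, and suppose
  that \eqref{eq:claim} holds at all times $s<t$.

  For $s<t$ we have $0\preceq\bH_s\preceq2\I$, so \eqref{eq:R} gives
  $\fnrm{\bS_s}\le\fnrm{\bR_s}\le q^sE$. As $\fnrm{\A}\le2E$, the matrices
  $\A+\bR_s$ and $\A+\bS_s$ have norm at most $3E$, and \eqref{eq:G} gives
  \[
    \nrm{\bG_{s+1}-\bG_s}\le6\theta q^s .
  \]
  At $s=0$ the bound improves to $3\theta$, because $\A+\bR_0=\X_0\Y_0\tp$ has
  norm at most $E$ and $\A+\bS_0=\X_0\Y_0\tp-\bR_0\bH_0$ has norm at most $2E$.
  Add up the increments, using either $q\le1$ or $\sum_{j\ge0}q^j=4/\beta$, to
  get
  \[
    \nrm{\bP-\bG_s}\le1-\beta+3\theta\min\{2s-1,\,8/\beta\}
    \qquad(1\le s\le t).
  \]
  The mean of $2s-1$ over $1\le s\le t$ is $t$. So by \eqref{eq:range} the mean
  of these $t$ norms is at most $1-\beta+3\beta/4=q$. By \eqref{eq:R} and the
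  inequality of arithmetic and geometric means,
  \[
    \fnrm{\bR_t}\le E\prod_{s=1}^t\nrm{\bP-\bG_s}\le q^tE .
  \]
  Now $\A+\bR_t$ also has norm at most $3E$, so \eqref{eq:H} gives
  $\nrm{\bH_{s+1}-\bH_s}\le6\theta q^s$ for $s<t$. Therefore
  $\nrm{\bH_t}\le\frac14+6\theta\min\{t,4/\beta\}\le\frac14+\frac32\beta\le2$,
  which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
  On the same event, $f_0\le\frac98\fnrm{\A}^2$ and hence
  $8\sqrt{f_0}\le9\fnrm{\A}$. Thus \eqref{eq:rate} holds for all $t$ when
  $\eta=\beta/(9\fnrm{\A})$. Its right side is at most $\epsilon$ for the stated
  $t$.
\end{proof}

The guarantees of \cite{WK23} for step sizes that depend on the accuracy follow
by substitution.

\begin{corollary}\label{cor:steps}
  In the setting of Theorem~\ref{thm:main}, let $L>0$ and
  $\eta\le\beta/\sqrt{32f_0L}$.
  \begin{enumerate}
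  \item If $T\ge1$, then $\fnrm{\A-\X_T\Y_T\tp}^2\le2e^{-L}f_0$.
  \item If $L\ge2$, then $\fnrm{\A-\X_t\Y_t\tp}^2\le2e^{-kL}f_0$ for all
    integers $k\ge0$ and $t\ge kT$.
  \end{enumerate}
  For the largest permitted $\eta$, we have $T=\lfloor4L/\beta\rfloor$.
\end{corollary}

\begin{proof}
  The condition on $\eta$ reads $\beta/(8\eta^2f_0)\ge4L/\beta$. Since
  $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get $\beta T/2\ge L$ whenever
  $T\ge1$, and \eqref{eq:rate} gives the first claim. If $L\ge2$, then $T\ge8$
  and $\eta\le\beta/(8\sqrt{f_0})$. So \eqref{eq:rate} holds for all $t$, which
  gives the second.
\end{proof}

For $\epsilon<2f_0$, the first claim with $L=\log(2f_0/\epsilon)$ is
\cite[Corollary~5.2]{WK23}. The condition $T\ge1$ is implicit there, since the
error at time zero is $2f_0$. For $\epsilon<1/16$, the second claim with
$L=\log(1/\epsilon)$ contains \cite[Corollary~5.3]{WK23}, which asserts the same
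bound for
\[
  t\ge\sum_{\ell=0}^{k-1}
  \Bigl\lfloor(4\epsilon)^{-\ell}\frac{\beta}{8\eta^2f_0}\Bigr\rfloor ,
\]
a threshold that is at least $kT$.

\appendix

\section{Singular values of Gaussian matrices}\label{app:gauss}

In both statements, $\mathbf{Z}$ is an $N\times k$ matrix of independent standard
normal variables, with $N\ge k$.

\begin{prop}[{\cite[Theorem~1.1]{RV09}}]\label{prop:smallest}
  There are universal constants $C_1,C_2>0$ such that, for all $\tau>0$,
  \[
    \Prob\bigl(\sigma_k(\mathbf{Z})\le\tau(\sqrt N-\sqrt{k-1})\bigr)
    \le(C_1\tau)^{N-k+1}+e^{-C_2N}.
  \]
\end{prop}

\begin{prop}[{\cite[Theorem~5.32 and Proposition~5.34]{Ver10}}]
  \label{prop:largest}
  For all $u\ge0$,
  \[
    \Prob\bigl(\nrm{\mathbf{Z}}>\sqrt N+\sqrt k+u\bigr)\le e^{-u^2/2}.
  \]
\end{prop}

\section{Proof of Proposition~\ref{prop:init}}\label{app:init}

Let $\A=\bU\bSig\bV\tp$ be a compact singular value decomposition, so that
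$\bP=\bU\bU\tp$. The $r\times d$ matrix $\bW=\bV\tp\bPhi_1$ has independent
$\mathcal{N}(0,1/d)$ entries. Apply Proposition~\ref{prop:smallest} to
$\sqrt d\,\bW\tp$. Apply Proposition~\ref{prop:largest} to $\sqrt d\,\bW\tp$
with $u=\sqrt r$, and to $\sqrt n\,\bPhi_2$ with $u=\sqrt d$. Since
$r\le d\le n$, with probability at least $1-\delta$,
\[
  \sigma_r(\bW)\ge\rho,\qquad\nrm{\bW}\le3,\qquad\nrm{\bPhi_2}\le3 .
\]
This event does not involve $\eta$. We check the three claims on it.
\begin{enumerate}
\item From $\bG_0=\bU\bSig\bW\bW\tp\bSig\bU\tp/(C\sigma_1(\A))^2$ we get
  $\beta\bP\preceq\bG_0\preceq(9/C^2)\bP$. Hence $\beta\le9/C^2\le1$ and
  $0\preceq\bP-\bG_0\preceq(1-\beta)\bP$.
\item From $\X_0\Y_0\tp=(D/C)\,\bU\bSig\bW\bPhi_2\tp$ we get
  $\fnrm{\X_0\Y_0\tp}\le\nu\fnrm{\A}$. So $\fnrm{\bR_0}$ lies between
  $(1-\nu)\fnrm{\A}$ and $(1+\nu)\fnrm{\A}$, and $\nu\le1/2$ gives the claim.
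\item Using $C^2/9\le1/\beta$ and $\nu\sigma_1(\A)\le\fnrm{\bR_0}$ from the
  previous two items,
  \[
    \nrm{\bH_0}=\eta^2D^2\sigma_1^2(\A)\nrm{\bPhi_2}^2
    \le\eta^2\,\frac{C^2}{9}\,\nu^2\sigma_1^2(\A)
    \le\frac{\eta^2\fnrm{\bR_0}^2}{\beta}. \tag*{$\square$}
  \]
\end{enumerate}

\end{document}
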